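# Exact Error Analysis of Laplacian Eigenmaps for Semi-supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the asymptotically exact integrated mean squared error of least squares on the first $k$ Laplacian eigenfunctions, given $n$ labels and infinite unlabeled data in dimension $d\ge2$. The formula remains valid when $k$ is proportional to $n$. It involves one universal function, which depends only on $d$ and differs from the prediction for Gaussian features. We deduce the optimal $k$ and the optimal worst-case error, with their constants. At a fixed noise level the optimal $k$ has order $n^{d/(d+2)}$. For noiseless labels on a uniformly sampled closed manifold, the optimal ratio $k/n$ is governed by a minimization problem in which only $d$ appears.

## 1 Introduction

Laplacian Eigenmaps semi-supervised learning (SSL) fits $n$ labels by ordinary least squares on $k$ eigenvectors of a graph Laplacian (Belkin and Niyogi, 2004). With infinite unlabeled data from a density $p$ on a $d$-dimensional domain, these become eigenfunctions $\phi_j$ of a weighted Laplacian, with eigenvalues $\lambda_j$. In this limit Zhou and Srebro (2011) gave the error bound

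$$\frac{J_p(f)}{\lambda_{k+1}}+\frac{Ck\log n}{n},\qquad J_p(f)=\int|\nabla f|^2p .$$

Balancing the terms led them to $k\asymp(n/\log n)^{d/(d+2)}$ and the rate $(n/\log n)^{-2/(d+2)}$, in contrast to the earlier suggestion $k=n/5$.

Later work obtained minimax rates for finite graphs, up to constants (Green et al., 2021; Shi et al., 2023) or logarithms (Rosa and Rousseau, 2024). The standard out-of-sample analysis of least squares uses concentration of the Gram matrix and needs $k\log k\lesssim n$ (Cohen et al., 2013; McRae et al., 2020; see Krieg and Ullrich, 2026). For $k$ proportional to $n$, exact errors are known for features built from independent coordinates (Hastie et al., 2022). For trigonometric features the limiting spectral moments of the Gram matrix are known (Nordio et al., 2008; Ryan and Debbah, 2009), but these do not control its inverse.

We determine the error itself. Let $V$ be the volume of the domain, $f_k$ the projection of $f$ on the first $k$ eigenfunctions, and

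$$t(x)=\frac{k}{nVp(x)}$$

the local number of parameters per label. Our main result (Theorem 10 in Section 4.3) applies whenever $k\to\infty$ and $\max t$ stays bounded away from $1$ from below. For a fixed $f$ and noise variance $\sigma^2>0$ it gives

$$\mathbb E\|\hat f_k-f\|^2\sim\|f-f_k\|^2+\sigma^2\int v_d(t(x))\,p(x)\,dx .\tag{1}$$

The function $v_d$ depends only on $d$, and is strictly larger than the Gaussian value $t/(1-t)$.

When the noise is small, the omitted frequencies also disturb the fit at leading order. On a uniformly sampled closed manifold we determine this effect too. Uniformly over all $f\in L^2$ and $\sigma\ge0$,

$$\mathbb E\|\hat f_k-f\|^2\sim\sum_{j>k}\Big[1+A_d\Big(\tfrac kn,\sqrt{\lambda_j/\lambda_k}\Big)\Big]\langle f,\phi_j\rangle^2+\sigma^2v_d\big(\tfrac kn\big),\tag{2}$$

where $A_d$ is again universal and $v_d=A_d(\cdot,\infty)$.

These formulas determine the optimal $k$ (Sections 5 and 6). At fixed noise the logarithm in the theorem of Zhou and Srebro disappears and the constants become exact. Without noise, the best $k$ in the setting of (2) is linear in $n$.

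The main obstacle is that random points leave holes, so uniform sampling inequalities fail (Bass and Gröchenig, 2007). Section 3 bounds the effect of one hole. Section 4 then shows that the fit is close in mean square to a local function of the data, whose error can be computed in flat space.

## 2 Setup

Let $\Omega$ be a compact connected smooth Riemannian manifold of dimension $d\ge2$ and volume $V$, with smooth or empty boundary. Let $P$ have a smooth positive density $p$. We write $\|\cdot\|$ for the norm of $L^2(P)$, and $\|g\|_n^2=n^{-1}\sum_ig(x_i)^2$. The labeled pairs are i.i.d., with

$$y_i=f(x_i)+\sigma Z_i,\qquad x_i\sim P,\qquad \mathbb E[Z_i|x_i]=0,\qquad \mathbb E[Z_i^2|x_i]=h(x_i).$$

The function $h$ is fixed, continuous and positive. The target $f\in L^2(P)$, the level $\sigma\ge0$ and the noise law may change with $n$.

### 2.1 Laplacian Eigenmaps SSL

The infinite-data operator of Zhou and Srebro is $\Delta_p=-p^{-1}\operatorname{div}(p\nabla)$, with Neumann boundary conditions. Let $\phi_j$ be its orthonormal eigenfunctions and $0=\lambda_1<\lambda_2\le\cdots$ its eigenvalues. Let $\Pi$ be the projection on $S_k=\operatorname{span}(\phi_1,\dots,\phi_k)$. Put $f_k=\Pi f$, $f^\perp=f-f_k$ and $\alpha_j=\langle f,\phi_j\rangle$, so that $J_p(f)=\sum\lambda_j\alpha_j^2$. The estimator, used without truncation or penalty, is

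$$\hat f_k=\arg\min_{g\in S_k}\sum_{i=1}^n(y_i-g(x_i))^2 .$$

Let $D$ be $(2\pi)^{-d}$ times the volume of the unit ball of $\mathbb R^d$. Weyl's law and its local form state that

$$\lambda_k\sim C_Wk^{2/d},\quad C_W=(DV)^{-2/d},\qquad \frac1k\sum_{j\le k}\int h\phi_j^2\,dP\to\bar h:=\frac1V\int h\,d\mathrm{vol}.$$

### 2.2 Rescaling

Fix $\kappa<\kappa_*:=V\min p$; note that $\kappa_*\le1$. Until Section 5 we assume $k_0\le k\le\kappa n$ with $k_0$ large. Constants $c,C>0$ depend on $(\Omega,p,h,\kappa)$ and on any indicated parameters.

Multiply all lengths by $\Lambda=\sqrt{\lambda_k}$. From now on, geodesic distances $|x-x'|$, balls $B(x,r)$ and gradients refer to the new metric. Put

$$\mu=\Lambda^dP,\quad L=\Lambda^{-2}\Delta_p,\quad T=I+L,\quad \xi_j=\sqrt{\lambda_j}/\Lambda,\quad \nu=n/\Lambda^d\asymp n/k .$$

Then $\mu(B(x,r))\asymp r^d$ for $r\le\operatorname{diam}\Omega\asymp\Lambda$. The sample has intensity $\nu p(x)\sim D/t(x)$ per unit volume. We can therefore fix $\gamma,\epsilon_0>0$ with

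$$D/\min p<\gamma\le(1-\epsilon_0)\nu .$$

Let $\mathcal N$ be a maximal $1$-separated subset of $\Omega$. Write $m_z(g)=\sup_{B(z,1)}|g|$, and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. We use three standard facts.

**(E) Elliptic estimates.** For $g$ in the domain of all powers of $L$,
$$\sup_{B(x,2)}(|g|+|\nabla g|)\le C\sum_{j=0}^d\|1_{B(x,3)}T^jg\|_\mu .$$
Also $\sum_{\lambda_j\le\lambda}\phi_j(x)^2\le C(1+\lambda)^{d/2}$.

**(P) Finite propagation.** For $r\ge1$ let $\varpi=(1+|\cdot-z|/r)^{-2d}$. For an even Schwartz function $q$,
$$\|\varpi\,q(\sqrt L)g\|\le C\|\varpi g\|\int|\hat q(\tau)|(1+|\tau|)^{2d}d\tau .$$
Indeed, $\cos(\tau\sqrt L)$ is a contraction that moves supports by at most $|\tau|$ (Cheeger et al., 1982). Splitting $\Omega$ into annuli of width $1+|\tau|$ bounds its weighted norm by $C(1+|\tau|)^{2d}$.

**(K) Kernel asymptotics.** Let $\mathcal Q$ be the algebra of real even Schwartz functions with compactly supported Fourier transform. It is dense among real even Schwartz functions. For $q\in\mathcal Q$, the kernel $Q(x,x')=\sum_jq(\xi_j)\phi_j(x)\phi_j(x')$ is $O(\Lambda^d)$ and vanishes beyond a fixed distance $\ell_q$. Uniformly for $x$ farther than $\ell_q$ from $\partial\Omega$,
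$$p(x)\Lambda^{-d}Q(x,x')=\check q(|x-x'|)+o(1),$$
where $\check q$ is the radial kernel of the multiplier $q(|\xi|)$ on $\mathbb R^d$. This is the leading term of the semiclassical functional calculus (Zworski, 2012, Chapter 14); finite propagation removes the boundary.

## 3 Eigenfunctions at Random Points

For $z\in\mathcal N$ and a finite set $X\subset\Omega$, define

$$\mathcal G_z=\{g\in S_k:\ m_z(g)=1,\ |g(x)|\le(2+|x-z|)^d\text{ for all }x\},$$
$$I_z(X,R)=\inf_{g\in\mathcal G_z}\sum_{x\in X\cap B(z,R)}g(x)^2 .$$

This section shows that $I_z(X,R)$ is rarely smaller than $e^{-R}$.

### 3.1 The Flat Limit

**Lemma 1.** *Let $\Xi$ be a Poisson process on $\mathbb R^d$ of intensity $\varrho>Db^d$. Almost surely, no nonzero tempered function with spectrum in $\{|\xi|\le b\}$ vanishes on $\Xi$.*

*Proof.* Multiply by a Schwartz function with small spectrum and increase $b$ slightly. This reduces the claim to the space $H$ of $L^2$ functions with spectrum in the ball. Let $K_x$ be its reproducing kernel, and put
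$$W_\delta(x;\Xi)=\sup_{F\in H}\frac{F(x)^2}{\sum_{x'\in\Xi}F(x')^2+\delta\|F\|_H^2}.$$
For a cube $\square$, let $G=\sum_{x\in\Xi\cap\square}K_x\otimes K_x$. Adding the points one at a time gives
$$\log\det(I+G/\delta)\ge\sum_{x\in\Xi\cap\square}\log\big(1+W_\delta(x;\Xi\setminus x)\big).$$
By Mecke's formula, the right side has mean $\varrho|\square|\,\mathbb E\log(1+W_\delta(0;\Xi))$.

By concavity, the left side has mean at most $\sum_j\log(1+\varrho s_j/\delta)$. Here $s_j\in[0,1]$ are the eigenvalues of the compression of $1_\square$ to $H$. As in Landau (1967), $\sum s_j=Db^d|\square|$, and Plancherel's theorem gives $\sum s_j(1-s_j)=o(|\square|)$. Since
$$\log(1+\varrho s/\delta)\le s\log(1+\varrho/\delta)+s(1-s)\varrho/\delta,$$
letting the cube grow yields
$$\varrho\,\mathbb E\log(1+W_\delta(0;\Xi))\le Db^d\log(1+\varrho/\delta).$$

Let $E_x$ be the event that some $F\in H$ vanishes on $\Xi$ but not at $x$. On $E_0$ we have $\liminf_{\delta\to0}\delta W_\delta(0;\Xi)>0$. Dividing by $\log(1/\delta)$ and using Fatou's lemma gives $\Pr(E_0)\le Db^d/\varrho<1$.

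On $E=\bigcup_xE_x$, analyticity shows that $E_x$ holds for almost every $x$. Stationarity and Fubini's theorem give $\Pr(E)=\Pr(E_0)<1$. The event $E$ is translation invariant, so it is null by ergodicity. ∎

### 3.2 Two Deterministic Estimates

**Lemma 2.** *For $g\in\mathcal G_z$, $s\ge1$ and $u\ge0$,*
$$\mu\{x\in B(z,s):|g(x)|\le e^{-us}\}\le Ce^{-cu}\mu(B(z,s)).$$

*Proof.* We use the following result of Logunov and Malinnikova (2017, Lemmas 5.2 and 5.3, with inequality (20)). Let $\square$ be the unit cube of $\mathbb R^{d+1}$. Suppose $\operatorname{div}(\mathcal A\nabla U)=0$ in a concentric cube $C_d\square$, where $C_d$ is a large dimensional constant and $\mathcal A$ is symmetric, uniformly elliptic and Lipschitz. Suppose that $\sup_\square|\nabla U|\ge1$ and $\sup_{C_d\square}|\nabla U|\le e^N$, with $N\ge1$. Then $\{|\nabla U|\le e^{-u}\}\cap\frac12\square$ has $d$-dimensional Hausdorff content at most $Ce^{-cu/N}$. The constants depend only on $d$ and the ellipticity and Lipschitz bounds.

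Following Burq and Moyano (2019), put $U(\cdot,\tau)=L^{-1/2}\sinh(\tau\sqrt L)g$. Then $\operatorname{div}(p\nabla U)=0$ on $\Omega\times\mathbb R$, and $\nabla U(x,0)=(0,g(x))$. Apply (P) with $r=1$, cutting the multipliers off outside $[-2,2]$, and then apply (E). This gives
$$|\nabla U(x,\tau)|\le C(1+|x-z|)^{2d}e^{3|\tau|}.$$

If $s\le c_0\Lambda$, with $c_0$ small, use a chart around $z$ and rescale by a multiple of $s$. Near $\partial\Omega$, use boundary normal coordinates and reflect evenly. The Neumann condition preserves the equation, and the coefficients remain uniformly Lipschitz. The quoted result with $N=Cs$, restricted to $\tau=0$, proves the claim.

For larger $s$, cover $\Omega$ by boundedly many balls of radius $c_0\Lambda$, linked to $B(z,c_0\Lambda)$ by chains with overlaps of measure at least $c\Lambda^d$. The estimate on one ball gives $\sup|g|\ge e^{-C\Lambda}$ on the next. After normalization, the same argument applies there with $N=C'\Lambda$. ∎

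In particular, nonzero elements of $S_k$ have null zero sets. Hence $\hat f_k$ is almost surely unique for every $k\le n$.

We next construct a weight. For $r\ge1$ there are smooth cutoffs $0\le\chi_r\le1$, equal to $1$ on $B(z,r)$ and supported in $B(z,C_0r)$, with zero normal derivative and
$$|\nabla\chi_r|\le C/r,\qquad|\nabla^2\chi_r|+|L\chi_r|\le C/r^2.$$
Near the boundary take product cutoffs in boundary normal coordinates, and for $r\ge c\Lambda$ take $\chi_r=1$. For $0<a\le1$ put
$$\psi=ar(1-\chi_r)+2d\log2\sum_{j\ge0}(1-\chi_{2^jr}).$$
Then $\psi\ge0$, $\psi=0$ on $B(z,r)$, and

$$\begin{gathered}|\nabla\psi|\le C(a+1/r),\qquad|\nabla^2\psi|+|L\psi|\le C/r,\\ ce^{-ar}\varpi\le e^{-\psi}\le C\varpi,\qquad e^{-\psi}\le Ce^{-ar}\varpi\ \text{ outside }B(z,C_0r).\end{gathered}\tag{3}$$

**Lemma 3.** *Let $\theta_1>2$. If $a$ is small enough and then $r$ is large enough, $\|e^{-\psi}Tg\|\le\theta_1\|e^{-\psi}g\|$ for all $g\in S_k$.*

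*Proof.* We use logarithmic convexity, in the manner of Agmon and Nirenberg (1967). On Neumann functions the operators $T_\pm=e^{\mp\psi}Te^{\pm\psi}$ are adjoint to each other. Write $T_\pm=H\pm H'$, where
$$Hv=Tv-|\nabla\psi|^2v,\qquad H'v=-2\nabla\psi\cdot\nabla v+(L\psi)v.$$
Since $\psi$ and $v$ have zero normal derivative, integration by parts gives
$$\langle Hv,H'v\rangle=\int\Big[(L\psi)(vLv-|\nabla v|^2)-2\nabla^2\psi(\nabla v,\nabla v)-2v^2\nabla^2\psi(\nabla\psi,\nabla\psi)\Big]dP .$$
By (3) this is at most $(C/r)\|Tv\|^2$ in absolute value. Also $\|T_+v\|\ge\|Tv\|/2$ when $a+1/r$ is small. Hence $\|T_-v\|\le e^{C/r}\|T_+v\|$.

Let $g\neq0$, $v_j=e^{-\psi}T^jg$ and $N_j=\|v_j\|$. Then
$$N_j^2=\langle v_{j-1},T_-v_j\rangle\le e^{C/r}N_{j-1}N_{j+1},$$
so $N_m\ge N_0(N_1/N_0)^me^{-Cm^2/r}$.

Apply (P) to $(1+\xi^2)^m$, cut off just outside $[-1,1]$. With (3), this gives $N_m\le C_\epsilon(2+\epsilon)^me^{ar}N_0$ for every $\epsilon>0$. Taking $m=\lceil\sqrt a\,r\rceil$ yields $N_1/N_0\le(2+\epsilon)e^{C\sqrt a+o(1)}$ as $r\to\infty$. ∎

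### 3.3 A Local Sampling Inequality

**Proposition 4.** *Let $\Xi$ be a Poisson process with intensity $\gamma\mu$. For $R\ge1$,*
$$\Pr\{I_z(\Xi,R)<e^{-R}\}\le C\exp(-c\min(R,\Lambda)^d).$$

*Proof.* The event shrinks as $R$ grows. We may therefore assume $R=2C_0r\le\operatorname{diam}\Omega$ with $r$ large. As in sprinkling arguments in percolation, split $\Xi$ into independent processes $\Xi_1,\Xi_2$ with intensities $\gamma_1\mu$ and $(\gamma-\gamma_1)\mu$, where $D/\min p<\gamma_1<\gamma$. Choose $\theta>2$, $b_0>0$ and $\varrho$ with
$$D(\theta-1+b_0^2)^{d/2}<\varrho<\gamma_1\min p.$$
Fix $a$ so that, for large $r$, $|\nabla\psi|\le b_0$ and Lemma 3 holds with some $\theta_1<\theta$. For $\zeta\in\mathcal N$ put
$$[g]_\zeta^2=\sum_{j\ge0}\theta^{-2j}\int(T^jg)^2\,e^{2\psi(\zeta)-2\psi}\,(1+|\cdot-\zeta|)^{-d-1}d\mu .$$
Lemma 3 and (E) give, for $g\in S_k$,

$$\sum_\zeta e^{-2\psi(\zeta)}[g]_\zeta^2\le C\|e^{-\psi}g\|_\mu^2,\qquad\sup_{B(\zeta,2)}(|g|+|\nabla g|)\le C[g]_\zeta .\tag{4}$$

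Given $\eta,K>0$, call $\zeta$ *good* if all $g\in S_k$ satisfy

$$m_\zeta(g)^2\le K\sum_{x\in\Xi_1\cap B(\zeta,K)}g(x)^2+\eta[g]_\zeta^2 ,\tag{5}$$

and *bad* otherwise.

*Step 1: bad points are rare.* We claim that for all $\eta,\beta>0$ there is $K$ such that $\Pr(\zeta\text{ bad})\le\beta$ whenever $r\ge K$ and $\operatorname{dist}(\zeta,\partial\Omega)\ge K$.

Suppose this fails along a sequence $K\to\infty$. Then $r,\Lambda\to\infty$. Use normal coordinates at $\zeta$ and pass to a subsequence. Locally, $T$ tends to $1-\Delta$ on $\mathbb R^d$, and $\psi-\psi(\zeta)$ tends to $b\cdot x$ with $|b|\le b_0$. Couple the processes so that, on balls of radius tending to infinity, each contains one fixed Poisson process $\Xi_\infty$ of intensity $\varrho$.

With probability at least $\beta$, (5) fails infinitely often. Normalize the violating functions by $m_\zeta(g)=1$, so that $[g]_\zeta^2\le1/\eta$. By elliptic regularity, a subsequence converges in $C^\infty_{\rm loc}$ to some $g_\infty\ne0$ that vanishes on $\Xi_\infty$.

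Put $F=e^{-b\cdot x}g_\infty$ and $s(\xi)=1+(\xi-ib)\cdot(\xi-ib)$. By Fatou's lemma,
$$\int|s(-i\nabla)^jF|^2(1+|x|)^{-d-1}dx\le C_\eta\theta^{2j}\qquad\text{for all }j\ge0.$$
For $\varphi\in C_c^\infty(\{|s|>\theta\})$, every Sobolev norm of $\theta^js^{-j}\varphi$ tends to zero. Hence $\langle\hat F,\varphi\rangle=\langle s^j\hat F,s^{-j}\varphi\rangle=0$. Since $|s|\ge1+|\xi|^2-b_0^2$, the spectrum of $F$ lies in $\{|\xi|^2\le\theta-1+b_0^2\}$. This contradicts Lemma 1.

*Step 2: $\Xi_1$ controls a subspace of small codimension.* Let $\mathcal N_r=\mathcal N\cap B(z,C_0r+1)$. By (4), inequality (5) also holds at a bad $\zeta$ for those $g$ that vanish on a $c\sqrt\eta$-net of $B(\zeta,1)$. Let $S^0\subset S_k$ be defined by these linear conditions, for all bad $\zeta\in\mathcal N_r$. By (3),
$$\|e^{-\psi}g\|_\mu^2\le C\sum_{\zeta\in\mathcal N_r}e^{-2\psi(\zeta)}m_\zeta(g)^2+Ce^{-2ar}\|\varpi g\|_\mu^2 .$$
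For $g\in S^0$, insert (5). Fix $\eta$ so small that, by (4), its contribution is absorbed on the left. This choice does not depend on $\beta$ or $K$. Using (4) once more, we obtain

$$\sup_{B(z,r)}g^2\le C_K\,\mathfrak q(g)\quad(g\in S^0),\qquad \mathfrak q(g):=\sum_{x\in\Xi_1\cap B(z,R)}g(x)^2+e^{-2ar}\|\varpi g\|_\mu^2 .\tag{6}$$

At most $C_Kr^{d-1}$ points of $\mathcal N_r$ lie within $K$ of the boundary. Split the others into $C_K$ classes with mutual distances above $2K$. Within a class the bad events are independent. By Step 1 and Hoeffding's inequality, for large $r$,
$$\operatorname{codim}S^0\le C_1\beta r^d$$
with probability at least $1-C_\beta e^{-c_\beta r^d}$. The constant $C_1$ does not depend on $\beta$.

*Step 3: $\Xi_2$ controls the remaining directions.* Condition on such a $\Xi_1$, and let $S^1$ be the $\mathfrak q$-orthogonal complement of $S^0$ in $S_k$. Choose $u\ge1$ so that the factor in Lemma 2 is at most $1/2$, and put $B=B(z,ar/(4u))$. With probability at least $1-e^{-cr^d}$, the process $\Xi_2$ has $N\ge c_2r^d$ points in $B$, where $c_2$ does not depend on $\beta$.

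The sets $\{x\in B:v(x)>1\}$, $v\in S^1$, have VC dimension at most $m=\dim S^1+1$. By the $\epsilon$-net theorem (Blumer et al., 1989), for $N\ge\max(m,40)$ the probability that $\Xi_2$ misses one of them with measure at least $\mu(B)/4$ is at most $2(2eN/m)^m2^{-N/10}$. Fix $\beta$ so small that this is at most $Ce^{-cr^d}$.

Assume that none is missed, and that some $g\in\mathcal G_z$ has $\sum_{\Xi\cap B(z,R)}g^2<e^{-2ar}$. Then $\mathfrak q(g)\le Cr^{3d}e^{-2ar}$. Write $g=g^0+g^1$ with $g^i\in S^i$. By (6), $|g^0|\le e^{-ar/2}$ on $B$ for large $r$.

By Lemma 2, $|g|>e^{-ar/4}$ on half of $B$. So one of $\pm g^1$ exceeds $e^{-ar/4}/2$ on a quarter of $B$, and hence at a point of $\Xi_2$. At that point $|g|\ge e^{-ar/4}/4$, a contradiction. Thus $I_z(\Xi,R)\ge e^{-2ar}\ge e^{-R}$. ∎

**Proposition 5.** *There is $c_1>0$ with the following property. Let $R\ge1$ and $B\supset B(z,R)$. Let $X$ consist of $N\ge(1-\epsilon_0)nP(B)$ independent points with law $P(\cdot|B)$. Then*
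$$\Pr\{I_z(X,R)<c_1\nu e^{-R}\}\le Ce^{-(4d+5)R}.$$

*Proof.* First consider a sample $X_0$ of $N_0=\lceil\gamma\mu(B)\rceil$ points. We claim that

$$\Pr\{I_z(X_0,R)<e^{-R}\}\le C\exp\big(-cR\min(R,\Lambda)^{d-1}\big).\tag{7}$$

Adding points increases $I_z$, and a Poisson variable of mean $\gamma\mu(B)$ is at most $N_0$ with probability at least $1/2$. So Proposition 4 gives (7) for $R\le C_*\Lambda$, for any fixed $C_*$.

For $R>C_*\Lambda$ with $C_*$ large, we have $B=\Omega$. Since $\gamma>DV$, Weyl's law gives $k\le(1-\epsilon)N_0$ for a fixed $\epsilon>0$. Let $\Phi=(\phi_1,\dots,\phi_k)^\top$ and $G_j=\sum_{i\le j}\Phi(x_i)\Phi(x_i)^\top$. Let $g_j\in S_k$ be a unit eigenvector for the least eigenvalue of $G_{j-1}$. If $\lambda_{\min}(G_{N_0})\le\delta\le1$, then for every $j$
$$\frac{\det(G_j+\delta)}{\det(G_{j-1}+\delta)}=1+\Phi(x_j)^\top(G_{j-1}+\delta)^{-1}\Phi(x_j)\ge\frac{g_j(x_j)^2}{2\delta}.$$
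By (E), $\det(G_{N_0}+\delta)\le(CN_0^2)^k$. Therefore $\prod_jg_j(x_j)^2\le(CN_0^2\delta^\epsilon)^{N_0}$.

Each $g_j/\sup|g_j|$ belongs to some $\mathcal G_{z'}$, and $\sup|g_j|\ge1$. Lemma 2 thus gives $\mathbb E[|g_j(x_j)|^{-2c/\Lambda}\mid x_1,\dots,x_{j-1}]\le C$ for small $c$. Since $N_0^{1/\Lambda}\le C$, Markov's inequality yields
$$\Pr\{\lambda_{\min}(G_{N_0})\le\delta\}\le(C\delta^{c\epsilon/\Lambda})^{N_0}.$$
Every $g\in\mathcal G_z$ has $\|g\|^2\ge c\Lambda^{-d}$ by (E). So the event in (7) implies $\lambda_{\min}(G_{N_0})\le e^{-R/2}$, and (7) follows.

Because $d\ge2$ and $k_0$ is large, the right side of (7) is at most $Ce^{-(4d+5)R}$. Now split $X$ into $\lfloor N/N_0\rfloor\ge c\nu$ groups of size $N_0$. By Markov's inequality, at least half of them have $I_z\ge e^{-R}$, except with twice that probability. Since $I_z$ is superadditive in $X$, the proposition follows. ∎

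## 4 Error Analysis

For i.i.d. pairs $(x_i,e_i)$ with $x_i\sim P$ and $\mathbb Ee^2<\infty$, and for $\delta\ge0$, let
$$u_\delta[e]=\arg\min_{g\in S_k}\ \|e-g\|_n^2+\delta\|g\|^2 .$$
We have $\hat f_k=f_k+u_0[f^\perp]+\sigma u_0[Z]$. Orthogonality and the centering of the noise give

$$\mathbb E\|\hat f_k-f\|^2=\|f^\perp\|^2+\mathbb E\|u_0[f^\perp]\|^2+\sigma^2\,\mathbb E\|u_0[Z]\|^2 .\tag{8}$$

We call these the approximation, aliasing and noise errors. We first bound the last two, and then compute them.

### 4.1 Least Squares Estimate Error

Put $W(x)=\sup_{g\in S_k}g(x)^2/\sum_ig(x_i)^2$.

**Proposition 6.** *There is a random function $\rho\ge1$, determined by $x_1,\dots,x_n$, such that:*

1. *$W\le C\rho/\nu$ and $\sup_x\mathbb E\rho(x)^2\le C$;*
2. *$\int_{\{\rho\le R\}}g^2dP\le C_R\|g\|_n^2$ for all $g\in S_k$ and $R\ge1$;*
3. *$\mathbb E\int\rho^2u_\delta[e]^2\,dP\le C\,\mathbb Ee^2$ for all $\delta\ge0$.*

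*Proof.* Let $X$ be the sample, and let $R_z$ be the least integer $R\ge1$ with $I_z(X,R)\ge c_1\nu e^{-R}$. Given $x$ and $g\neq0$, choose $z\in\mathcal N$ maximizing $m_z(g)(1+|x-z|)^{-d}$. The triangle inequality gives $g/m_z(g)\in\mathcal G_z$ and $|g(x)|\le2^dm_z(g)(1+|x-z|)^{-d}$. Hence

$$g(x)^2\le\frac{Ce^{R_z}}{\nu(1+|x-z|)^{2d}}\sum_{x_i\in B(z,R_z)}g(x_i)^2 .\tag{9}$$

Call a ball $B$ of radius $r$ *regular* if its number of sample points differs from $nP(B)$ by at most $r^{-1/4}nP(B)$. Consider the radii $r_0,2r_0,4r_0,\dots$, with $r_0$ large. For $\zeta\in\mathcal N$, let $\rho_\zeta$ be the least such radius $r$ for which

- $B(\zeta,2^jr)$ is regular for all $j\ge0$, and
- $e^{R_z}\le\max(r,|z-\zeta|)$ for all $z\in\mathcal N$.

Set $\rho(x)=\rho_\zeta$ for the net point $\zeta$ nearest to $x$. By (9), $W\le C\rho_\zeta/\nu$ on $B(\zeta,2\rho_\zeta)$. If $\rho(x)\le R$, then (9) also gives
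$$g(x)^2\le C_R\,\nu^{-1}\sum_i(1+|x-x_i|)^{1-2d}g(x_i)^2.$$
Integrating proves part 2, since $2d-1>d$.

*The tail of $\rho$.* Suppose $\rho_\zeta=2r>r_0$. Then $B=B(\zeta,4r)$ is regular, and the following event $E$ occurs: either $B(\zeta,r)$ is irregular, or $e^{R_z}>r$ for some $z\in\mathcal N\cap B(\zeta,2r)$.

Let $\mathcal F$ record which indices fall in $B$, together with all pairs outside $B$. Given $\mathcal F$, the $N$ pairs inside are i.i.d. We claim that, when $B$ is regular, every inside index $i$ satisfies

$$\Pr(E\mid\mathcal F,x_i,e_i)\le Cr^{-3d-5}.\tag{10}$$

For the second alternative in $E$, apply Proposition 5 to the other $N-1$ points with $R=\lfloor\log r\rfloor$, and sum over $z$. The first alternative is impossible if $B(\zeta,r)=\Omega$. Otherwise $n'=nP(B(\zeta,r))\ge cr^d$, and the conditional mean of the count is within $(4r)^{-1/4}n'+1$ of $n'$. Chernoff's bound gives probability at most $2\exp(-cr^{d-1/2})$. This proves (10), and part 1 follows.

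*Averaging the data in $B$.* Write $u=u_\delta[e]$. Split $n$ times its objective as $\mathcal L_{\rm in}+\mathcal L_{\rm out}$, where $\mathcal L_{\rm in}(g)=\sum_{x_i\in B}(e_i-g(x_i))^2$. With $(x,e)$ a fresh pair, define
$$\mathcal E_B(g)=\mathbb E_{(x,e)}\big[1_B(x)(e-g(x))^2\big],\qquad\bar{\mathcal L}=\frac N{P(B)}\mathcal E_B,\qquad|g|_B^2=\frac N{P(B)}\int_Bg^2dP .$$
Work on the event that $B$ is regular. Let $\tilde u$ minimize $\bar{\mathcal L}+\mathcal L_{\rm out}$ over $S_k$. It is $\mathcal F$-measurable, so $\mathbb E[\mathcal L_{\rm in}(\tilde u)|\mathcal F]=\bar{\mathcal L}(\tilde u)$. Put $v=u-\tilde u$. Expanding each quadratic objective about its minimizer and adding gives

$$\sum_iv(x_i)^2+|v|_B^2\le\mathcal L_{\rm in}(\tilde u)+\bar{\mathcal L}(u)-\bar{\mathcal L}(\tilde u).\tag{11}$$

Hence $\mathbb E[|v|_B^2\,|\mathcal F]\le\mathbb E[\bar{\mathcal L}(u)|\mathcal F]$, and so

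$$\bar{\mathcal L}(\tilde u)\le4\,\mathbb E[\bar{\mathcal L}(u)|\mathcal F].\tag{12}$$

Inequality (11) also gives $\sum_iv(x_i)^2\le\mathcal L_{\rm in}(\tilde u)+2|v|_B\bar{\mathcal L}(\tilde u)^{1/2}$. On $\{\rho_\zeta=2r\}$, the bound on $W$ gives $|v|_B^2\le Cr^{d+1}\sum_iv(x_i)^2$. On that event, therefore,
$$\bar{\mathcal L}(u)\le Cr^{2d+2}\big(\mathcal L_{\rm in}(\tilde u)+\bar{\mathcal L}(\tilde u)\big).$$
Apply (10) to each summand on the right, then apply (12) and divide by $N/P(B)$. We obtain
$$\mathbb E\big[1_{\{\rho_\zeta=2r\}}\mathcal E_B(u)\big]\le Cr^{-d-3}\,\mathbb E\,\mathcal E_B(u).$$
Each point lies in at most $Cr^d$ of the balls $B(\zeta,4r)$. With $\mathcal E=\mathbb E(e-u(x))^2$, summing over $\zeta$ gives

$$\mathbb E\big[1_{\{\rho(x)=2r\}}(e-u(x))^2\big]\le Cr^{-3}\mathcal E,\tag{13}$$

where $C$ does not depend on $r_0$.

*Conclusion.* We check that $\mathcal E$ is finite. Let $W^{(i)}\ge W$ be computed without $x_i$. Since $\|u\|_n\le\|e\|_n$, we have $\|u\|^2\le\sum_ie_i^2\int W^{(i)}dP$. The function $W^{(i)}$ is independent of $e_i$. Its integral has finite mean, by (9) and Proposition 5 applied to $n-1$ points.

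Part 2 and (13) now give $\mathcal E\le C_{r_0}\mathbb Ee^2+Cr_0^{-3}\mathcal E$. Fixing $r_0$ large yields $\mathcal E\le C\,\mathbb Ee^2$. Finally, multiply (13) by $4r^2$, sum over $r$, and use $\mathbb E[\rho(x)^2e^2]\le C\,\mathbb Ee^2$. This proves part 3. ∎

**Corollary 7.** *We have $\mathbb E\|u_0[f^\perp]\|^2\le C(k/n)\|f^\perp\|^2$. For an independent $x\sim P$,*

$$\mathbb E\frac{W(x)}{1+W(x)}=\frac k{n+1},\qquad\mathbb EW(x)=\frac k{n+1}+O\big((k/n)^2\big).\tag{14}$$

*Proof.* Add $x$ to the sample. Its leverage is $H=W(x)/(1+W(x))$. The $n+1$ leverages are exchangeable and sum to $k$. This gives the first identity, for every $k\le n$ (see Mourtada, 2022). The second follows from $0\le W-H\le W^2$ and Proposition 6.

Let $u$ and $u^+$ be the fits to $f^\perp$ before and after adding $x$. The Sherman–Morrison formula gives $u^+(x)=u(x)+Y$ with $Y=H\cdot(f^\perp-u)(x)$. By Proposition 6, $\mathbb EY^2\le C\nu^{-2}\|f^\perp\|^2$. The normal equations, exchangeability and $f^\perp\perp S_k$ give
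$$\mathbb Eu^+(x)^2=\mathbb E[f^\perp(x)u^+(x)]=\mathbb E[f^\perp(x)Y]\le C\nu^{-1}\|f^\perp\|^2 .$$
Now use $u(x)=u^+(x)-Y$. ∎

### 4.2 Localization of the Estimate

In this subsection $k\to\infty$ and $\kappa_0\le k/n\le\kappa$ for a fixed $\kappa_0>0$, on which constants may depend. Thus $\nu\asymp1$. We treat two cases:

- **(N)** $e_i=Z_i$.
- **(S)** $e_i=f^\perp(x_i)$, with $\partial\Omega=\emptyset$ and $p$ constant.

Fix a continuous function $\chi$ with $1_{[0,2]}\le\chi\le1_{[0,3]}$. For $M_0\ge1$ put
$$w_i=\min\Big(1,\frac{M_0}{\sum_j\chi(|x_i-x_j|)}\Big),\qquad\omega e=\frac1n\sum_iw_ie_i\delta_{x_i}.$$
For a function $g$, define $\omega g$ using $e_i=g(x_i)$. Kernels act on measures by integration. Every unit ball has total weight at most $M_0$, so (E) and duality give

$$\frac1n\sum_iw_ig(x_i)^2\le C_{M_0}\|T^dg\|^2,\qquad\|\Pi\omega e\|^2\le\frac{C_{M_0}}n\sum_iw_ie_i^2 .\tag{15}$$

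A *local rule* is a finite linear combination $U$ of maps $e\mapsto Q_m\omega\cdots Q_1\omega e$, where $m\ge1$, $Q_j=q_j(\sqrt L)$ and $q_j\in\mathcal Q$. Its coefficients, the $q_j$ and $M_0$ do not depend on $n$.

**Lemma 8.** *Each local rule $U$ determines a continuous function $A_U$ on $(0,1)\times[0,\infty]$, depending only on $U$ and $d$, such that*
$$\mathbb E\|Ue\|^2=\begin{cases}\int h(x)A_U(t(x),\infty)\,dP+o(1)&\text{in case (N)},\\[2pt] \sum_{j>k}A_U(k/n,\xi_j)\alpha_j^2+o(\|f^\perp\|^2)&\text{in case (S)}.\end{cases}$$
*In case (S), each of the measures $\mathbb E\,\omega e$ and $\mathbb E\,\omega Ue$ has a density within $o(\|f^\perp\|)$ in $L^2(P)$ of a function that is orthogonal to $S_k$ and has norm at most $C_U\|f^\perp\|$.*

*Proof.* Write $Ue(x)=\sum_ic(x,x_i)e_i$. By (K) and the cap on the weights, the coefficients $c$ are uniformly bounded. For some fixed $\ell$, they vanish when $|x-x_i|>\ell$ and depend only on the sample in $B(x,\ell)$. Separating equal and distinct indices gives, in case (S),
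$$\mathbb E\|Ue\|^2=\int f^\perp(x)\Big[a(x)f^\perp(x)+\int b(x,x')f^\perp(x')\,dx'\Big]dP(x),$$
where $dx'$ is rescaled volume and
$$a(x)=n\,\mathbb E\big[\|c(\cdot,x_1)\|^2\mid x_1=x\big],$$
$$b(x,x')=(n-1)\nu p\;\mathbb E\big[\langle c(\cdot,x_1),c(\cdot,x_2)\rangle\mid x_1=x,\,x_2=x'\big].$$
Both functions are bounded, and $b$ vanishes beyond distance $2\ell$. In case (N), $\mathbb E\|Ue\|^2=\int ha\,dP$.

Take a sequence of points $x$ whose distance to the boundary tends to infinity, with $t(x)\to t$. In normal coordinates at $x$, the sample converges on bounded sets, in total variation, to a Poisson process of intensity $D/t$. By (K), each kernel $Q_j/n$ converges to $(t/D)\check q_j$. The weights $w_i$ are continuous functions of the distances.

By bounded convergence, $a$ and $b$ therefore approach the same expressions computed for the flat Poisson model. These are a constant $a_t$ and, by Euclidean invariance, a radial kernel $b_t(|x-x'|)$. They are continuous in all their arguments. As the sequence was arbitrary, the convergence is uniform in case (S).

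Define $A_U(t,\xi)=a_t+\hat b_t(\xi)$, using the radial Fourier transform on $\mathbb R^d$. By the Riemann–Lebesgue lemma, $A_U(t,\infty)=a_t$. This settles case (N).

In case (S), approximate $b_t$ uniformly by smooth radial functions with a common compact support. Their transforms lie in $\mathcal Q$. Then (K) and Schur's test show that the operator in brackets is $A_U(k/n,\sqrt L)+o(1)$ in operator norm.

The densities of $\mathbb E\,\omega e$ and $\mathbb E\,\omega Ue$ also consist of a diagonal term and a bounded kernel of bounded range, applied to $f^\perp$. The same argument writes each as a bounded function of $L$ applied to $f^\perp$, plus $o(\|f^\perp\|)$. Functions of $L$ preserve $S_k^\perp$. ∎

**Proposition 9.** *For every $\epsilon>0$ there is a local rule $U$ such that, in cases (N) and (S) and for all large $n$,*
$$\mathbb E\|u_0[e]-Ue\|^2\le\epsilon\,\mathbb Ee^2.$$
*One rule can be chosen for any two given settings $(\Omega,p,h,\kappa_0,\kappa)$ of dimension $d$.*

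*Proof.* We make four approximations in turn. Each only requires its parameter to be sufficiently small or large given the earlier ones, which proves the last assertion.

*Step 1: add a penalty.* Let $v=u_0-u_\delta$. The normal equations give $\|v\|_n^2=\delta\langle u_\delta,v\rangle\le\delta\|u_0\|^2$. Use part 2 of Proposition 6 on $\{\rho\le R\}$ and part 3 on its complement:
$$\mathbb E\|v\|^2\le(C_R\delta+CR^{-2})\,\mathbb Ee^2 .$$
Take $R$ large and then $\delta>0$ small.

*Step 2: cap the weights.* Let $u'$ minimize $n^{-1}\sum_iw_i(e_i-g(x_i))^2+\delta\|g\|^2$ over $S_k$, and now let $v=u_\delta-u'$. Subtracting the normal equations gives
$$\delta\|v\|^2\le\frac1n\sum_i(1-w_i)(e_i-u_\delta(x_i))v(x_i).$$
Let $N_i$ count the sample points in $B(x_i,3)$. Then $(1-w_i)^2\le N_i/M_0$, and $n^{-1}\sum_iv(x_i)^2/N_i\le C\|v\|^2$ by (E). The Cauchy–Schwarz inequality gives
$$\mathbb E\|v\|^2\le\frac{C}{\delta^2M_0}\,\mathbb E\big[N_1^2(e_1-u_\delta(x_1))^2\big].$$

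Expand $N_1^2$ as a sum over pairs $(j,l)$. Let $u^J$ be the penalized fit with the terms indexed by $J=\{1,j,l\}$ deleted. Comparing the two minimizations gives
$$\sum_{i\in J}(e_i-u_\delta(x_i))^2\le\sum_{i\in J}(e_i-u^J(x_i))^2.$$
The fit $u^J$ is independent of the deleted pairs, and $\delta\|u^J\|^2\le\|e\|_n^2$. Given one point of $J$, the others lie within distance $6$ of it with probability at most $(C/n)^{|J|-1}$. Summing over $(j,l)$ bounds the last expectation by $C_\delta\mathbb Ee^2$. Take $M_0$ large.

*Step 3: expand the inverse.* We have $u'=(\delta+\Pi\omega)^{-1}\Pi\omega e$. By (15), $\Pi\omega$ is a self-adjoint operator on $S_k$ with spectrum in $[0,C_{M_0}]$. Approximate $(\delta+\cdot)^{-1}$ uniformly on this interval by a polynomial. This approximates $u'$ by a fixed combination of the functions $g_m=(\Pi\omega)^me$, up to an arbitrarily small multiple of $\|e\|_n$.

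*Step 4: localize the projections one at a time.* We show by induction that there are local rules $U_m$ for which $\limsup\mathbb E\|T^d(g_m-U_me)\|^2/\mathbb Ee^2$ is arbitrarily small. Start with $g_0=U_0e=e$. Put $F=\omega U_{m-1}e$ and $U_me=Q_mF$. Then
$$g_m-U_me=\Pi\omega(g_{m-1}-U_{m-1}e)+(\Pi-Q_m)F .$$
The first term is small by (15) and the induction hypothesis. We choose $Q_m$ after $U_{m-1}$ has been fixed.

For $\eta>0$, take a smooth even cutoff equal to $1$ on $[0,1-\eta]$ and supported in $(-1,1)$. Choose $q_m\in\mathcal Q$ within $\eta(1+\xi^2)^{-2d}$ of it. The operator $\Gamma=T^d(\Pi-Q_m)$ is diagonal in the basis $(\phi_j)$, with entries bounded by
$$2^d\,1\{1-\eta\le\xi_j\le1,\ j\le k\}+\eta(1+\xi_j^2)^{-d}.$$
So $\|\Gamma\|\le C$, and $\Gamma$ has norm at most $\eta$ on $S_k^\perp$. By Lemma 8, $\|\Gamma\,\mathbb EF\|\le(C'\eta+o(1))\|f^\perp\|$ in case (S). Here and below $C'$ depends on $U_{m-1}$ but not on $\eta$. In case (N), $\mathbb EF=0$.

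It remains to bound the variance of $\Gamma F$. By (E), $\|\Gamma\delta_x\|^2\le C\Lambda^d$ for all $x$. Majorize $1_{[1-\eta,1]}$ by $q^2$, where $q\in\mathcal Q$ and $\int_{\mathbb R^d}q(|\xi|)^2d\xi\le C\eta$. Then (K) gives
$$\|\Gamma\delta_x\|^2\le(C\eta+o(1))\Lambda^d$$
outside a boundary layer of bounded width.

For some fixed $\ell$, deleting the $i$th pair changes $F$ by a measure supported in $B(x_i,\ell)$, of total variation at most $(C'/n)\sum_{x_j\in B(x_i,2\ell)}|e_j|$. This sum has second moment at most $C'\mathbb Ee^2$, by the Cauchy–Schwarz inequality, exchangeability and the bounded moments of local counts. The Efron–Stein inequality therefore gives
$$\mathbb E\|\Gamma(F-\mathbb EF)\|^2\le(C'\eta+o(1))\,\mathbb Ee^2 .$$
The boundary layer occurs only in case (N). It contributes $o(1)$ there, because its probability tends to zero and $h$ is bounded. Taking $\eta$ small completes the induction. ∎

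### 4.3 Error for Laplacian Eigenmaps SSL

**Theorem 10.** *For each $d\ge2$ there is a continuous function $A_d:(0,1)\times[1,\infty]\to[0,\infty)$, depending only on $d$, with the following properties. Put $v_d=A_d(\cdot,\infty)$. Let $k\to\infty$ with $\limsup k/n<V\min p$. Then, uniformly in $f\in L^2(P)$, $\sigma\ge0$ and the noise law:*

*(a) For every $\Omega$ and $p$,*
$$\mathbb E\|\hat f_k-f\|^2=\Big(1+O\big(\tfrac kn\big)\Big)\|f-f_k\|^2+(1+o(1))\,\sigma^2\int h(x)\,v_d\Big(\frac k{nVp(x)}\Big)dP(x).$$

*(b) If $\partial\Omega=\emptyset$ and $p$ is constant, then*
$$\mathbb E\|\hat f_k-f\|^2=(1+o(1))\Big\{\sum_{j>k}\Big[1+A_d\Big(\tfrac kn,\sqrt{\lambda_j/\lambda_k}\Big)\Big]\alpha_j^2+\sigma^2\bar h\,v_d\big(\tfrac kn\big)\Big\}.$$

*(c) As $t\to0$, $\sup_\xi A_d(t,\xi)=O(t)$ and $v_d(t)=t+O(t^2)$. For every $t\in(0,1)$, $v_d(t)>t/(1-t)$.*

*Proof.* *Construction of $A_d$.* Work on the flat torus with uniform density, with $k/n$ in a compact interval $I\subset(0,1)$. Take $U$ from Proposition 9, and apply Lemma 8 to $f=\phi_j$. For large $n$,
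$$\sup_{k/n\in I,\ j>k}\big|\,\mathbb E\|u_0[\phi_j]\|^2-A_U(k/n,\xi_j)\big|\le C\sqrt\epsilon .$$
By Weyl's law, the pairs $(k/n,\xi_j)$ become dense in $I\times[1,\infty]$. So the functions $A_U$ are uniformly Cauchy there as $\epsilon\to0$. Their limit $A_d$ is continuous, and $|A_U-A_d|\le C\sqrt\epsilon$ for every such $U$. It is the limit of $\mathbb E\|u_0[\phi_j]\|^2$ on the torus, so it does not depend on the choices made.

By passing to subsequences, it suffices to prove (a) and (b) when $k/n$ is bounded below and when $k/n\to0$. Uniformity follows because $f$, $\sigma$ and the noise law may depend on $n$.

*The ratio $k/n$ is bounded below.* Choose $I$ containing all values of $t(x)$, and one rule $U$ for both $\Omega$ and the torus. Proposition 9 and Lemma 8 give the noise error in (8), and in case (S) the aliasing error, up to $(C\sqrt\epsilon+o(1))\mathbb Ee^2$. Let $\epsilon\to0$. Together with Corollary 7, this proves (a) and (b).

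*Proof of (c).* Use the torus with $h=1$ and $k/n\to t$. There $\mathbb EW(x)=\mathbb E\|u_0[Z]\|^2\to v_d(t)$, so Corollary 7 gives both expansions.

Let $H=W/(1+W)$. The function $H\mapsto H/(1-H)$ has second derivative at least $2$. Hence (14) gives
$$v_d(t)\ge\frac t{1-t}+\liminf\operatorname{Var}H .$$
Periodizing a Schwartz function with small spectrum gives $g\in S_k$ with $g(x)=1$ and $|g|\le C(1+|\cdot-x|)^{-d}$. The ball $B(x,R)$ contains no sample point with probability at least $c_R$. Given this, $\mathbb E\sum_ig(x_i)^2\le CR^{-d}$. So $W(x)\ge cR^d$ with probability at least $c_R/2$. For a large fixed $R$ this forces $H\ge(1+t)/2$. Since $\mathbb EH\to t$, we get $\liminf\operatorname{Var}H>0$.

*The ratio $k/n$ tends to zero.* Corollary 7 and (c) handle the aliasing error. For the noise error, put
$$G=\frac1n\sum_i\Phi(x_i)\Phi(x_i)^\top,\qquad G_h=\frac1n\sum_ih(x_i)\Phi(x_i)\Phi(x_i)^\top.$$
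Then $\mathbb E\|u_0[Z]\|^2=n^{-1}\mathbb E\|G_h^{1/2}G^{-1}\|_{\rm HS}^2$. We have $\mathbb E\operatorname{tr}G=k$, and $\mathbb E\operatorname{tr}G^{-1}=n\,\mathbb EW(x)\sim k$ by (14). Therefore
$$\mathbb E\|G_h^{1/2}(G^{-1}-I)\|_{\rm HS}^2\le(\max h)\,\mathbb E\operatorname{tr}(G^{-1}-2I+G)=o(k).$$
The local Weyl law gives $\mathbb E\operatorname{tr}G_h\sim\bar hk$. So $\mathbb E\|u_0[Z]\|^2\sim\bar hk/n$, which by (c) is asymptotic to $\int h\,v_d(t(x))\,dP$. ∎

For fixed $f$ and $\sigma>0$, the term $(k/n)\|f-f_k\|^2$ is $o(k/n)$. Thus (a) gives (1), and (b) gives (2).

## 5 Optimal Error Rate

For $1\le k\le n$ define the worst-case error
$$\mathcal R(k)=\sup_{J_p(f)\le M^2}\mathbb E\|\hat f_k-f\|^2 ,$$
and let $k^*$ be any minimizer. Theorem 10 does not cover $k/n\to1$, so we first rule out this range. We allow a general smoothness order for use in Section 6.

**Lemma 11.** *Let $\partial\Omega=\emptyset$, $\sigma=0$ and $s,K>0$. Suppose that $k\le n$ and*
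$$\mathbb E\|\hat f_k-f\|^2\le K\sum_j(\lambda_j/\lambda_n)^s\alpha_j^2\quad\text{for all }f.$$
*Then $k/(n+1)\le1-c_{K,s}$.*

*Proof.* In this proof rescale by $\Lambda=\sqrt{\lambda_n}$. The hypothesis gives $\mathbb E\|u_0[\phi_j]\|^2\le2+2K(\lambda_j/\lambda_n)^s$. Fix an integer $m$ with $2m>s+d/2$, and put
$$Y(x)=\frac1n\sum_j(1+\lambda_j/\lambda_n)^{-2m}\,u_0[\phi_j](x)^2 .$$
Weyl's law gives $\mathbb E\int Y\,dP\le C_{K,s}$. By the Cauchy–Schwarz inequality, $u_0[\tilde g](x)^2\le nY(x)\|T^m\tilde g\|^2$ for every smooth $\tilde g$.

Let $r_i$ be the smaller of $1$ and the distance from $x_i$ to the rest of the sample. Given $g\in S_k$, interpolate its sample values by a sum $\tilde g$ of disjoint bumps of radii comparable to $r_i$. Then $u_0[\tilde g]=g$, and so
$$g(x)^2\le CY(x)\sum_ir_i^{-4m}g(x_i)^2 .$$

Add an independent point $x_{n+1}$ and recompute the weights $r_i^{-4m}$, which can only increase. The leverages for least squares with these weights are exchangeable and sum to $k$. The last one is at most $Y'/(1+Y')$, where $Y'=Cr_{n+1}^{-4m}Y(x_{n+1})$.

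We have $r_{n+1}\ge c$ with probability at least $3/4$. With Markov's inequality, this gives $Y'\le C'_{K,s}$ with probability at least $1/2$. Taking the mean of the last leverage proves the lemma. ∎

**Theorem 12.** *(a) For every $\Omega$ and $p$, and fixed $M,\sigma>0$,*
$$k^*\sim\Big(\frac{2M^2n}{d\,C_W\sigma^2\bar h}\Big)^{\frac d{d+2}},\qquad\mathcal R(k^*)\sim\Big(1+\frac d2\Big)\frac{\sigma^2\bar h\,k^*}n\asymp n^{-\frac2{d+2}}.$$

*(b) Let $\partial\Omega=\emptyset$, let $p$ be constant, and suppose $\sigma^2\bar h\lambda_n/M^2\to\tau\in[0,\infty)$. Put*
$$\Psi_{d,\tau}(t)=t^{-2/d}\max_{\xi\ge1}\frac{1+A_d(t,\xi)}{\xi^2}+\tau\,v_d(t).$$
*The minimizers of $\Psi_{d,\tau}$ form a nonempty compact subset of $(0,1)$. Every limit point of $k^*/n$ belongs to this set, and*
$$\mathcal R(k^*)\sim\frac{M^2}{C_W\,n^{2/d}}\,\min_{0<t<1}\Psi_{d,\tau}(t).$$

*Proof.* By (8) and the first identity in (14), every $k\le n$ satisfies

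$$\mathcal R(k)\ge\frac{M^2}{\lambda_{k+1}}+\frac{\sigma^2k\min h}{n+1}.\tag{16}$$

(a) If $k\to\infty$ and $k/n\to0$, Theorem 10 gives
$$\mathcal R(k)\sim\frac{M^2}{C_Wk^{2/d}}+\frac{\sigma^2\bar hk}n .$$
Hence $\mathcal R(k^*)\to0$, and (16) forces $k^*\to\infty$ and $k^*/n\to0$. After rescaling $k$ by $n^{d/(d+2)}$, the displayed expression is a multiple of a fixed strictly convex function that diverges at $0$ and $\infty$. Minimizing it gives both claims.

(b) If $k/n\to t\in(0,1)$, Theorem 10(b) and Weyl's law give $\lambda_n\mathcal R(k)/M^2\to\Psi_{d,\tau}(t)$. The same ratio diverges if $k/n\to0$, by (16). It also diverges if $k/n\to1$, by Lemma 11, since noise only adds to (8). These two bounds also show that the continuous function $\Psi_{d,\tau}$ diverges at both endpoints. The claims follow by taking subsequences. ∎

For $\tau=0$, the function $\Psi_{d,0}$ involves neither $M$ nor the manifold. So the linear rule of Belkin and Niyogi has the right form for accurate labels, and the sublinear rule of Zhou and Srebro, without its logarithm, has the right form for noisy ones.

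## 6 Analysis for Smoother Functions

For $s>0$, replace the constraint $J_p(f)\le M^2$ by $\sum_j\lambda_j^s\alpha_j^2\le M^2$. For integer $s$ this is the spectral seminorm that Zhou and Srebro use for higher smoothness.

**Theorem 13.** *For fixed $M,\sigma>0$,*
$$k^*\sim\Big(\frac{2sM^2n}{d\,C_W^s\sigma^2\bar h}\Big)^{\frac d{d+2s}},\qquad\mathcal R(k^*)\sim\Big(1+\frac d{2s}\Big)\frac{\sigma^2\bar h\,k^*}n .$$
*If instead $\partial\Omega=\emptyset$, $p$ is constant and $\sigma^2\bar h\lambda_n^s/M^2\to\tau\in[0,\infty)$, then*
$$\mathcal R(k^*)\sim\frac{M^2}{C_W^sn^{2s/d}}\min_{0<t<1}\Big\{t^{-2s/d}\max_{\xi\ge1}\frac{1+A_d(t,\xi)}{\xi^{2s}}+\tau\,v_d(t)\Big\},$$
*and every limit point of $k^*/n$ attains this minimum.*

*Proof.* Theorem 10 is uniform in $f$, and Lemma 11 covers every $s$. So the proof of Theorem 12 applies with $\lambda_j^s$ in place of $\lambda_j$ in the constraint. ∎

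## 7 Discussion

**Comparison to Gaussian Features.** For Gaussian features with $k/n\to t$, the noise error tends to $\sigma^2t/(1-t)$ (Hastie et al., 2022). Theorem 10(c) shows that this underestimates the error of Laplacian Eigenmaps for every $t\in(0,1)$ and every $d\ge2$. The reason is that leverages stay random in the limit, because they depend on nearby gaps in the sample.

**Comparison to Other Estimators.** The exponents in Section 6 are known for other methods. For noiseless Sobolev recovery from i.i.d. points, see Krieg et al. (2022). Weighted least squares is also near-optimal with linear oversampling when the points are specially selected (Dolbeault and Chkifa, 2023). Our results give the exact error of the unmodified estimator on i.i.d. points. The constants are optimal over $k$; we do not claim that they are optimal over all estimators.

**Normalization of the Laplacian.** On a closed manifold, any smooth positive $p$ becomes uniform after the metric tensor is multiplied by $p^{2/d}$. With the eigenfunctions of that metric, Theorem 10(b) applies to every such density, whenever $k\to\infty$ and $\limsup k/n<1$.

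**Dimension One.** Theorem 10 fails for $d=1$. On the circle take $k=2m+1$. All points fall within $\epsilon$ of $x_1$ with probability of order $\epsilon^{n-1}$. Testing with $\sin^{2m}((x-x_1)/2)$ then gives $\int W\,dP\gtrsim\epsilon^{-4m}$. So the expected noise error is infinite when $n<2k-1$.

**Open Questions.** We have no closed form for $A_d$, and do not know whether $\Psi_{d,\tau}$ has a unique minimizer. For nonuniform densities or a nonempty boundary, we bound the aliasing error but do not compute it. Like the theorem of Zhou and Srebro, our results assume infinite unlabeled data.
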